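# An $O(m\log^2 m)$ Bound on the Number of Iterations in the Sphere Method, for Most Objectives on Any Polytope in John Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sphere method (SM) minimizes $cx$ over a polytope $\{x: Ax\ge b\}$, where $A$ is $m\times n$. It alternates between centering a largest inscribed ball on the current objective plane and taking descent steps from its center. Murty [16] claimed that with exact centering it stops after $O(m)$ iterations. We show that the three descent steps behind this claim can require $\Omega(2^n)$ iterations with $m=3n-2$.

Our main result is that the claim is nevertheless nearly true for most objectives. On every polytope in John position, SM with exact centering reaches an exact optimum from any start in $O(m\log^2(m/p))$ iterations, for all but a fraction $p$ of the objective directions. Neither $A$ nor $b$ is perturbed, and the bound does not depend on their entries. For SM with just these three steps, the bound is tight up to the logarithmic factor when $m\ge 3n$, and neither hypothesis can be dropped. The bound holds even though the path of centers can have exponentially many breakpoints for most objectives.

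*Key words:* Linear program (LP), sphere method, inspheres, breakpoints, random objective, John position, number of iterations.

## 1. Introduction

We study the LP

$$\text{Minimize } cx\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

where $A$ is $m\times n$, $n\ge2$, and each row $A_{i.}$ has Euclidean norm 1. The feasible set is assumed bounded and full-dimensional.

Sphere methods for (1) were developed by Murty [14, 15] and by Murty and Oskoorouchi [17]. The central theoretical question about them is whether the number of iterations has a small bound that is independent of the numerical data. We prove such a bound, nearly linear in $m$, for most objectives on any polytope in John position (Theorem 2). Every full-dimensional polytope can be put in this position by an affine change of variables. The bound follows from a more general one, for a small random perturbation of any objective on any polytope, which involves the shape of the polytope (Theorem 1).

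As in [16], we count iterations with exact centering. Exact centering is itself an LP, so these are not bounds on running time.

## 2. Notation

1. $K$ is the feasible set of (1), $s_i(x)=A_{i.}x-b_i$, and $e$ is a vector of 1's.
2. $\delta(x)=\min_i s_i(x)$ is the radius of the largest ball in $K$ centered at $x\in K$. We scale $K$ so that the maximum of $\delta(x)$ is 1, attained at a point $x^o$.
3. $\kappa$ is the diameter of $K$ after this scaling. Redundant rows do not affect SM, so in proving upper bounds we assume there are none. Then $s_i(x)\le\kappa$ on $K$.
4. $t_{min},t_{max}$ are the extreme values of $cx$ on $K$. We put $W=t_{max}-t_{min}\le\kappa\|c\|$ and $g(x)=cx-t_{min}$. The vector $c$ is not normalized.
5. $\delta[t]=\max\{\delta(x):cx=t\}$ is a concave piecewise linear function, and $x[t]$ is a point attaining this maximum. These points form the **path of centers**.
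6. The **breakpoints** are $t_{min}$ and the values of $t$ at which the slope of $\delta[t]$ changes.
7. $\rho=W\|Ac^T\|_\infty/\|c\|^2$. We have $2\le\rho\le\kappa$, the lower bound because $x^o\pm c^T/\|Ac^T\|_\infty\in K$.
8. $c$ is **generic** if it lies in no hyperplane spanned by $n-1$ rows of $A$. It is **$\gamma$-generic** if its distance from each such hyperplane is at least $\gamma$. A generic $c$ has at most one minimizer over any polyhedron defined by rows of $A$.
9. For $0\le r\le1$, let $K_r=\{x:Ax\ge b+re\}$ and $\phi(r)=\min\{g(x):x\in K_r\}$. For generic $c$ the minimizer is denoted $x(r)$, and it is affine on any interval on which $\phi$ is. The function $\phi$ is convex, with $\phi(0)=0$ and $\phi(1)\le W$, and the ball of radius $r$ about a point of $K_r$ lies in $K$. Hence
$$\|c\|r\le\phi(r)\le Wr,\qquad\text{and the slope of $\phi$ on $[0,\tfrac12]$ is at most }2W. \tag{2}$$
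10. The points $x(r)$ form the **lower branch** of the path of centers: $x[t]=x(r)$ and $\delta[t]=r$ for $t=t_{min}+\phi(r)$. The **upper branch** is the lower branch for $-c$. Between the branches $\delta[t]=1$.
11. $K$ is in **John position** if its inscribed ellipsoid of largest volume is a ball, which we take to be the unit ball about 0. By John's theorem and its converse [4], a polytope containing this ball is in John position exactly when there are weights $w_i\ge0$ on the rows with $b_i=-1$ such that
$$\sum w_iA_{i.}^TA_{i.}=I,\qquad\sum w_iA_{i.}=0. \tag{3}$$
In that case $\sum w_i=n$ and $\kappa\le2n$.

## 3. Earlier Work, and the Problem Addressed

Murty [14] first claimed that there are only $O(m)$ breakpoints. After Mirzaian found an error in the proof (see [16]), Murty asked whether their number is at least polynomial [15, p. 441, open problem 2]. For general parametric LPs it is not [8, 13]. The gravitational method, from which SM grew, also has an exponential worst case [11].

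The idea of [16] is that SM jumps over breakpoints, so it may be fast however many there are. The proof of the $O(m)$ bound given there is not valid. Its Case 2 takes a lower bound on the step length that holds for unit directions and applies it to a vector that is not of unit length. It concludes that one step reaches the level $t-\delta[t]/\mu$, where $\mu>0$ is the left slope of $\delta[t]$. By concavity this level is at most $t_{min}$. Theorem 8 below shows that the argument cannot be repaired using the same steps. Our aim is to find a setting in which the idea is right.

Probabilistic analyses of the simplex method usually randomize the matrix [6, 19] or the right hand side [3, 10], or they depend on the conditioning of the bases [7]. Roundness of the polytope plays a part in [10], and its mean width in [3]. Here only $c$ is random. The bases may be arbitrarily ill conditioned, and the vertices may form nested clusters of arbitrarily small sizes.

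We borrow three ideas. Splitting a path into a few short curved stretches separated by long, nearly straight ones is due to Vavasis and Ye [20]; see also [2]. Those papers treat the logarithmic barrier path and cross the long stretches by special least squares steps. Varying the objective along one line at a time comes from the isolation lemma [12]. Obtaining lower bounds from exponentially many bends at separated scales is the approach of [1].

The main new tool is Theorem 3. It says that under a random objective, every optimal slack, however tiny, is stable up to a factor of 2.

## 4. The Version of SM Considered

We use the version in [16]. An iteration receives an objective level $t$; the first receives the level of an interior point of $K$.

**Centering step:** Let $\bar t$ be the largest breakpoint $\le t$. The **center** of the iteration is $x[\bar t]$, and its **radius** is $\delta[\bar t]$. If $\bar t=t_{min}$, the center is optimal and the method stops.

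**Descent steps:** Move from the center as far as $K$ allows in each of the following directions.

- *Steepest descent step:* the direction $-c^T$.
- *Tangent step:* the direction of the path of centers just below $\bar t$.
- *Secant step:* the direction from the previous center, if there is one, to the current center.

The least objective value reached is passed to the next iteration. Our upper bounds allow any additional descent steps. Our lower bounds concern these three steps, which are the ones used in the analysis in [16].

In [16] each step stops short of the boundary by a small tolerance. We take the tolerance to be 0. All results also hold for sufficiently small positive tolerances, because each estimate of progress below exhibits an *interior* point of $K$ on one of finitely many rays.

## 5. Results

**Theorem 1:** Let $K$ be any bounded full-dimensional polytope. Let $c=\bar c+\sigma\xi$, where $\|\bar c\|\le1$, $0<\sigma\le1$, and $\xi$ is standard Gaussian. Let $0<p<1$. With probability at least $1-p$, SM terminates from every starting point within

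$$O\Big(m\,\rho\,\log\frac{m\kappa}{\sigma p}\Big)$$

iterations. The implied constant is absolute.

The proof is completed in Section 6. We first derive the main consequence.

**Theorem 2:** Let $K$ be in John position and $0<p<1$. For all but a fraction $p$ of the directions $c$, SM terminates from every starting point within $O(m\log^2(m/p))$ iterations. For a uniformly random direction, the expected number of iterations is $O(m\log^2m)$.

**Proof:** By (3), every $x\in K$ satisfies $cx=\sum w_i(A_{i.}c^T)s_i(x)$ and $\sum w_is_i(x)=n$. So $W\le2n\|Ac^T\|_\infty$, and for a unit vector $c$ we get $\rho\le2n\|Ac^T\|_\infty^2$.

A uniformly random unit vector has $\Pr(|A_{i.}c^T|>\tau)\le2e^{-n\tau^2/2}$ [4]. Hence $\rho\le4\ln(4m/p)$ with probability at least $1-p/2$. Now apply Theorem 1 with $\bar c=0$, $\sigma=1$, $\kappa\le 2n$, and $p/2$ in place of $p$. Integrating the tail bound gives the expectation. $\square$

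Since $\rho\le\kappa$, Theorem 1 also gives the bound $O(mn\log(m/(\sigma p)))$ in John position for a perturbation of *any* given objective.

**Discussion 1:** For the rest of this section and the next, $c$ is as in Theorem 1. Put

$$N=\frac{C_0m\kappa}{\sigma p},\qquad\varepsilon=N^{-6},\qquad\gamma=N^{-n-2},$$

where $C_0$ is a large absolute constant. Then $m$, $5\kappa$ and $1/\sigma$ are at most $N$, and it suffices to bound each failure probability by $O(1/N)$. We use three elementary facts.

(i) Suppose a measurable set meets every line parallel to a given vector in length at most $\ell$. Then $c$, or any fixed translate of $c$, lies in the set with probability at most $\ell/\sigma\le N\ell$. All the events to which we apply this are semialgebraic, hence measurable.

(ii) Let $c$ be $\gamma$-generic, and let $c=\sum_{i\in B}\pi_iA_{i.}$ with $\pi\ge0$, where the rows in $B$ form a basis $A_B$. Column $u^i$ of $A_B^{-1}$ is orthogonal to $n-1$ of these rows, so $\pi_i=cu^i\ge\gamma\|u^i\|$. Since any vector $u$ equals $\sum_{i\in B}(A_{i.}u)u^i$,

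$$\gamma\|u\|\le\sum_{i\in B}\pi_i|A_{i.}u|. \tag{4}$$

(iii) Let $x_\lambda$ minimize $(c+\lambda A_{j.})x$ over a polyhedron $X$. Adding the optimality inequalities for two values of $\lambda$ shows that $A_{j.}x_\lambda$ is nonincreasing in $\lambda$. Also, for $h>0$ and $x\in X$, we have $(c\pm hA_{j.})x\ge cx_0\pm hA_{j.}x_{\pm h}$. That is,

$$A_{j.}x_h-\frac{c(x-x_0)}h\ \le\ A_{j.}x\ \le\ A_{j.}x_{-h}+\frac{c(x-x_0)}h. \tag{5}$$

Let $x^*$ be the optimum of (1), and let $s_j^*=s_j(x^*)$.

**Theorem 3:** With probability $1-O(1/N)$, the vector $c$ is $\gamma$-generic, $\|c\|\le N$, and

$$\tfrac12s_j^*-g(x)/\varepsilon\ \le\ s_j(x)\ \le\ 2s_j^*+g(x)/\varepsilon\qquad\text{for all }x\in K\text{ and all }j. \tag{6}$$

**Proof:** We have $\Pr(\|c\|>N)\le(n+1)/N^2\le1/N$. The rows of $A$ span at most $N^{n-1}$ hyperplanes. So by (i), each of the $2m+1$ vectors $c$, $c\pm\varepsilon A_{j.}$ fails to be $\gamma$-generic with probability at most $2N^{-2}$. We discard these events.

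Fix $j$ and a line $c_\lambda=c_0+\lambda A_{j.}$, with $c_0$ orthogonal to $A_{j.}$. Fix a minimizer $v$ of $c_{3N}x$ over $K$. Call $\lambda$ *admissible* if $c_\lambda$ is $\gamma$-generic and $\|c_\lambda\|\le2N$. For admissible $\lambda$, let $x_\lambda$ minimize $c_\lambda x$ over $K$, and put

$$\Delta(\lambda)=s_j(x_\lambda)-s_j(v).$$

By (iii), $\Delta$ is nonnegative and nonincreasing. We show that it takes only a few orders of magnitude.

Let $B$ be an optimal basis for $c_\lambda$, with multipliers $\pi$, and let $d=\max_{i\in B}s_i(v)$. Both $d$ and $\Delta(\lambda)$ are at most $\|v-x_\lambda\|$. By (4),

$$\gamma\|v-x_\lambda\|\le\sum_{i\in B}\pi_is_i(v)=c_\lambda(v-x_\lambda).$$

We bound the right side in two ways. The optimality of $v$ makes it at most $(3N-\lambda)\Delta(\lambda)\le5N\Delta(\lambda)$. It is also at most $2N^2d$, because $\sum\pi_i\le\sum\pi_is_i(x^o)\le\kappa\|c_\lambda\|$. With $M=2N^2/\gamma$, it follows that

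$$d/M\le\Delta(\lambda)\le Md.$$

Now $d$ is one of the $m$ numbers $s_i(v)$, and these depend only on the line. So the values of $\Delta$ fall into $O(m\log M)=O(N^3)$ classes, each class being $\{0\}$ or an interval $[2^k,2^{k+1})$.

Suppose $\lambda\pm\varepsilon$ are admissible and their values lie in different classes. By monotonicity, $\lambda$ is within $\varepsilon$ of the supremum of the admissible parameters belonging to some class. Such $\lambda$ lie in a set of length $O(N^3\varepsilon)$. For every other $\lambda$ with $\lambda\pm\varepsilon$ admissible, we have $\Delta(\lambda-\varepsilon)\le2\Delta(\lambda+\varepsilon)$. Since $s_j(v)\ge0$, this gives

$$s_j(x_{\lambda-\varepsilon})\le2s_j(x_{\lambda+\varepsilon}).$$

By (i), this inequality holds at $c=c_\lambda$ for all $j$, except with probability $O(m\cdot N\cdot N^3\varepsilon)=O(1/N)$. Since $s_j^*$ lies between $s_j(x_{\lambda+\varepsilon})$ and $s_j(x_{\lambda-\varepsilon})$, (6) follows from (5) with $h=\varepsilon$. $\square$

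**Discussion 2:** Call $c$ **regular** if it has the properties in Theorem 3. For such $c$ we have $W\le N^2$.

The smallest of the numbers $s_i^*$ is 0. The largest is at least 1, since otherwise $A(x^o-x^*)>0$ and $K$ would be unbounded. A **gap** is a pair $\alpha<\beta$ of consecutive distinct values among these numbers. Its **near constraints** are those in $S=\{i:s_i^*\le\alpha\}$, and the others are its **far constraints**. Its **quiet range** is the interval of radii

$$I=(N^{50}\alpha,\ N^{-50}\beta).$$

We consider only gaps for which $I$ is nonempty. Since $\beta\le N$, we then have $\alpha<\frac12$ and $I\subset(0,\frac12)$. With each such gap we associate the LP

$$\text{Minimize }cy\quad\text{subject to}\quad A_{i.}y\ge1,\ \ i\in S. \tag{7}$$

**Theorem 4:** Let $c$ be regular, and consider a gap with nonempty quiet range.

(a) If $x$ satisfies the near constraints and $g(x)\le\varepsilon\beta/4$, then $s_i(x)\ge\beta/4$ for every far constraint $i$.

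(b) The LP (7) has a unique optimum $y^S$. Its value $\psi$ is at most $2W$, and $1\le A_{j.}y^S\le3N^8$ for $j\in S$.

(c) For $r\in I$, we have $(r-\alpha)\psi\le\phi(r)\le r\psi<\varepsilon\beta/4$, and no far constraint touches the ball of radius $r$ about $x(r)$.

**Proof:** (a) The near constraints hold on the whole segment from $x^*$ to $x$. At any point of $K$ on this segment, (6) shows that all far slacks are at least $\beta/4$. So the segment cannot leave $K$, and the bound holds at $x$.

(b), (c) The LP (7) is bounded because $S$ contains an optimal basis of (1). The point $(x^o-x^*)/(1-\alpha)$ is feasible for it, so $\psi\le2W$. Uniqueness follows from genericity.

Let $r\in I$. Then $r\psi\le2N^{-48}\beta<\varepsilon\beta/4$ and $r<\beta/4$. By (a), $x^*+ry^S\in K_r$, so $\phi(r)\le r\psi$. Applying (a) to $x(r)$ shows that its far slacks exceed $r$. The point $(x(r)-x^*)/(r-\alpha)$ is feasible for (7), so $\phi(r)\ge(r-\alpha)\psi$. Finally, the upper bound in (6) at $x^*+ry^S$ gives $A_{j.}y^S\le\alpha/r+\psi/\varepsilon\le3N^8$. $\square$

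The next theorem shows that in a quiet range the near slacks are almost proportional to the radius, however often the path bends.

**Theorem 5:** With probability $1-O(1/N)$, the vector $c$ is regular and, for every gap with $\alpha>0$, every $r\in I$ and every $j\in S$,

$$|s_j(x(r))-rA_{j.}y^S|\le2N^{20}\sqrt{\alpha r}. \tag{8}$$

**Proof:** Fix $j$ and a line $c_\lambda=c_0+\lambda A_{j.}$ as before. The set $S$ depends on $c$, so we first show that few such sets occur on the line.

For each multiple $\lambda'$ of $\varepsilon$ in $[-2N,2N]$, fix a minimizer $x'$ of $c_{\lambda'}x$ over $K$, and list the nonempty sets of the form $\{i:s_i(x')\le a\}$. This gives a family $\mathcal F$ of $O(N^8)$ sets, depending only on the line.

Let $c=c_\lambda$ be regular, and let $S\ni j$ be the near set of a gap with nonempty quiet range. Take a multiple $\lambda'$ of $\varepsilon$ in $[\lambda,\lambda+\varepsilon]$. The optimality of its point $x'$ gives $g(x')\le\varepsilon s_j^*\le\varepsilon\alpha$. By (6), the near slacks of $x'$ are at most $3\alpha$, and its far slacks are at least $\beta/2-\alpha>3\alpha$. So $S\in\mathcal F$.

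Next take any $S\in\mathcal F$ that contains $j$ and makes (7) feasible. If (7) with objective $c_\lambda$ has an optimum, choose one, $y_\lambda$, and put $f_S(\lambda)=\min\{N^9,A_{j.}y_\lambda\}$. Otherwise put $f_S(\lambda)=N^9$. Since $A_{j.}y\ge1$ on the feasible set, boundedness at $\lambda$ implies boundedness at all larger values. So by (iii), $f_S$ is nonincreasing, with values in $[1,N^9]$.

The Hardy–Littlewood maximal inequality [18, Theorem 7.4] states that for a finite measure $\mu$ on the line, the set of $\lambda$ with $\sup_{h>0}\mu((\lambda-h,\lambda+h))/(2h)>L$ has length at most $3\mu(R)/L$. Apply it to the Stieltjes measure of $-f_S$. We obtain

$$f_S(\lambda-h)-f_S(\lambda+h)\le N^{20}h\qquad\text{for all }h>0, \tag{9}$$

outside a set of $\lambda$ of length $O(N^{-11})$. The union of these sets over $\mathcal F$ has length $O(N^{-3})$. By (i) and a union bound over $j$, it remains to prove (8) for regular $c=c_\lambda$ satisfying (9).

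Put $h=\sqrt{\alpha/r}<N^{-25}$. By Theorem 4(b) and (9), $f_S(\lambda-h)<N^9$. So $y_{\lambda\pm h}$ exist, and $A_{j.}y_{\lambda\pm h}$ are within $N^{20}h$ of $A_{j.}y^S$.

The point $y=(x(r)-x^*)/(r-\alpha)$ is feasible for (7), and $cy-\psi\le\psi\alpha/(r-\alpha)$ by Theorem 4(c). Apply (5) to $y$ and multiply by $r-\alpha$:

$$|s_j(x(r))-s_j^*-(r-\alpha)A_{j.}y^S|\le N^{20}hr+\psi\alpha/h=(N^{20}+\psi)\sqrt{\alpha r}.$$

Since $\psi\le2N^2$ and $|s_j^*-\alpha A_{j.}y^S|\le3N^8\alpha$, this proves (8). $\square$

## 6. Analysis of the Sphere Method

We now prove Theorem 1. With probability at least $1-p$, the conclusions of Theorem 5 hold for both $c$ and $-c$, and we assume that they do. On the upper branch, $g$, $\phi$, $x(r)$ and the gaps are those of $-c$.

Let $x$ be a center of radius $r>0$. The point $x-rc^T/(2\|Ac^T\|_\infty)$ is interior, so the steepest descent step lowers the objective by at least $rW/(2\rho)$. By (2), if two consecutive centers lie on the same branch and have radii $r_1,r_2\le\frac12$, in this order, then

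$$|r_2-r_1|\ge r_1/(4\rho),\qquad\text{and hence}\qquad|r_2-r_1|\ge\max\{r_1,r_2\}/N. \tag{10}$$

We count the centers of positive radius in four cases.

**Case 1: The radius exceeds $\frac12$.** Each such iteration lowers the objective by at least $W/(4\rho)$, so there are at most $4\rho$ of them.

**Case 2: The radius is at most $\frac12$ and lies in no quiet range of its branch.** It then lies in one of the at most $m$ intervals $[N^{-50}s_i^*,N^{50}s_i^*]$ with $s_i^*>0$. By (10), each of these contains the radii of $O(\rho\log N)$ centers of that branch. The total is $O(m\rho\log N)$.

In the remaining cases the radius lies in a quiet range $I$. If $\alpha=0$, then $\phi$ is linear on $I$ by Theorem 4(c), so $I$ contains the radius of no center. We therefore assume $\alpha>0$.

**Case 3: A quiet range of the lower branch.** Let $r_1>r_2>\cdots$ be the radii of successive centers, beginning with the first one in $I$.

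*3.1: The tangent step.* Some basis $B$ is optimal for all radii $r$ in an interval with upper end $r_1$. On this interval $x(r)=A_B^{-1}(b_B+re)$, so the tangent step heads for $v=A_B^{-1}b_B$.

By Theorem 4(c), $B\subseteq S$. So its multipliers satisfy $\sum\pi_i\le\sum\pi_iA_{i.}y^S=\psi$. For $i\in B$ we have $A_{i.}(x^*-v)=s_i^*\in[0,\alpha]$. Hence $g(v)\le0$, and (4) gives

$$\|v-x^*\|\le d:=\psi\alpha/\gamma.$$

In particular, all slacks of $v$ are at least $-d$.

Suppose $r_1>2d$. The point $v+(2d/r_1)(x(r_1)-v)$ lies on the tangent ray and has all slacks at least $d$. At this point $g\le2dW$, so (2) gives $r_2\le2\kappa d$. This inequality is trivial if $r_1\le2d$. In either case,

$$r_2\le N^{n+5}\alpha. \tag{11}$$

*3.2: The secant step.* Suppose $r_{k-1},r_k\in I$. Put

$$r'=N^{22}\sqrt{\alpha r_k}<r_k,\qquad u=\frac{r_k-r'}{r_{k-1}-r_k},\qquad x'=(1+u)x(r_k)-u\,x(r_{k-1}).$$

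The point $x'$ lies on the secant ray, and $(1+u)r_k-ur_{k-1}=r'$. By (10), $1+u\le N$ and $u\le Nr_k/r_{k-1}$. So for $j\in S$, (8) gives

$$s_j(x')\ge r'-2N^{20}\sqrt\alpha\,\big((1+u)\sqrt{r_k}+u\sqrt{r_{k-1}}\big)\ge r'-4N^{21}\sqrt{\alpha r_k}>0.$$

Since $g(x')\le\phi(r_k)<\varepsilon\beta/4$, Theorem 4(a) shows that $x'$ is interior to $K$. By Theorem 4(c),

$$g(x')\le\psi(r'+u\alpha)\le4Wr'.$$

Hence, by (2),

$$r_{k+1}\le4\kappa r'\le N^{23}\sqrt{\alpha r_k}. \tag{12}$$

*3.3: The count.* Put $R_k=r_k/(N^{46}\alpha)$. By (11), $R_2\le N^{n+5}$. By (12), $R_{k+1}\le\sqrt{R_k}$ for $k\ge2$ as long as $r_k\in I$. But $R_k>N^4$ whenever $r_k\in I$. So the range contains $O(\log n)$ centers.

**Case 4: A quiet range of the upper branch.** Here the radii increase. Let $r_1<r_2$ be the radii of two consecutive centers in $I$. By (8) and (10), for $j\in S$,

$$s_j(x(r_2))-s_j(x(r_1))\ge r_2/N-4N^{20}\sqrt{\alpha r_2}>0.$$

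So all near slacks increase along the secant ray. By Theorem 4(a), the ray stays interior to $K$ at least until $g$, which here is $t_{max}-cx$, reaches $\varepsilon\beta/4$. By Theorem 4(c), that level is beyond the quiet range. So the range contains at most two centers.

Each branch has fewer than $m$ gaps. The four cases together give $O(m\rho\log N+m\log n)=O(m\rho\log N)$ iterations, which proves Theorem 1. $\square$

## 7. Lower Bounds

In this section SM uses only the three descent steps of Section 4, and $0<p<1$ is arbitrary. We first show that the factor $m$ in Theorem 2 is needed.

**Theorem 6:** For $n\ge2$ and $m=2n+4q$ with $q\ge1$, there is a polytope in John position on which SM, suitably started, takes at least $(m-2n)/8$ iterations for all but a fraction $p$ of the directions $c$.

**Proof:** At each corner of the square $[-1,1]^2$, let $u,w$ be the distances from the two sides that meet there. Add the constraints

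$$w\ge f_l(u):=\theta\sum_{k=1}^l(\tau^k-u),\qquad l=1,\dots,q,$$

and put $f_0=0$. Let $K$ be the product of the resulting polygon with $[-1,1]^{n-2}$. For small $\tau$ it lies between the unit ball and the cube, so it is in John position.

Put $e_l=\sqrt{1+l^2\theta^2}-l\theta$ and $d_l=(1,e_l)$. The numbers $e_l$ are strictly decreasing. At one of the corners, the planar part of the objective is $c_1u+c_2w$ plus a constant, with $c_1,c_2\ge0$. Fix $\theta$ so small that all but a fraction $p/2$ of the directions have no zero coordinate, satisfy $c_1>q\theta c_2$, and have $(c_1,c_2)$ parallel to no $d_l$. Fix such a $c$ and let $\tau\to0$.

The planar part of $x^*$ is $o=(0,f_q(0))$. On $K$, the value $g(x)$ is at least a constant times the planar distance from $o$. For small $r$, the planar part of $x(r)$ is

$$\big(r,\ \max_l\{f_l(0)+re_l\}\big).$$

So the last positive breakpoint radii are $r_l=\theta\tau^l/(e_{l-1}-e_l)$ for $l=1,\dots,q$. Their centers have planar parts $o+r_ld_l+O(\tau^{l+1})$.

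Consider the planar projections of the three lines through the center of radius $r_l$, where $l\le q-2$.

- The steepest descent line misses $o$ by $\Theta(\tau^l)$.
- The secant line also misses $o$ by $\Theta(\tau^l)$, since its direction tends to that of some $d_k$ with $k<l$.
- The tangent line passes through $(0,f_l(0))$ with direction $d_l$, so it misses $o$ by $\Theta(\tau^{l+1})$.

Thus every output point has $g=\Omega(\tau^{l+1})$, which exceeds $\phi(r_{l+2})$. The index $l$ therefore rises by at most 2 per iteration, and SM started at $r_1$ takes at least $q/2$ iterations.

For each such $c$ this holds for all sufficiently small $\tau$. Hence one value of $\tau$ serves all but a fraction $p$ of the directions. $\square$

The next theorem shows that Theorem 2 cannot be proved by counting breakpoints. It gives a negative answer to open problem 2 of [15] even for most objectives in John position.

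**Theorem 7:** For $n\ge3$, there is a polytope in John position with $m=(n+1)(2n-1)$ that has at least $2^{n-2}$ breakpoints for all but a fraction $p$ of the directions $c$.

**Proof:** We start with a regular simplex of inradius 1. Near each vertex we place a folding construction in the spirit of [8].

Let $\nu_0,\dots,\nu_{n-1}$ be the inward unit normals at the vertex, and let $a_k$ be the unit row vector along $\nu_k+\eta\sum_i\nu_i$. The $a_k$ have equal pairwise inner products and lie in the interior of the cone of the $\nu_i$. Fix $\eta>0$ so small that their cones, over all vertices, cover all but a fraction $p/2$ of the directions.

Put $d_1=a_1-(1-\theta)a_0$. For $k=2,\dots,n-1$, let $\bar a_k$ be the component of $a_k$ orthogonal to $d_{k-1}$. Let $\omega_k$ be the common norm of $\bar a_k\pm\theta d_{k-1}$, and put $d_k=\bar a_k-\omega_ka_0$. Since $a_k$ is orthogonal to $a_{k-1}-a_0$, induction gives $\bar a_k\to a_k$ and $d_k\to a_k-a_0$ as $\theta\to0$.

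Place the origin at an interior point close to the vertex, put $\tau_k=(\theta/2)^k\tau$, and add the $2n-2$ constraints

$$a_0x\ge0,\qquad a_1x\ge0,\qquad\bar a_kx\pm\theta(d_{k-1}x-\tau_{k-1})\ge0\quad(2\le k<n).$$

For small $\theta$, all the new normals lie in the interior of the cone of the $\nu_i$. So if the origin is close enough to the vertex and $\tau$ is small, the new constraints remove only a small neighborhood of the vertex. John position is then preserved.

For $0\le r\le\tau$, define a point $x$ by

$$a_0x=r,\qquad d_1x=\theta r,\qquad d_kx=\theta|d_{k-1}x-\tau_{k-1}|\quad(2\le k<n).$$

For small $\tau$, the ball of radius $r$ about $x$ lies in $K$. It touches the first two new constraints and at least one of each pair. So $x=x(r)$ for every generic $c$ that lies in all $2^{n-2}$ cones spanned by $a_0$, $a_1$ and one row from each pair. For small $\theta$, such $c$ make up, over all vertices, all but a fraction $p$ of the directions.

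As $r$ runs through $[0,\tau]$, the value $d_kx$ sweeps the interval $[0,2\tau_k]$ exactly $2^{k-1}$ times. So $x(r)$ has at least $2^{n-2}$ linear pieces. By item 9 of Section 2, the lower end of each piece gives a breakpoint. $\square$

Finally, both hypotheses of Theorem 2 are needed.

**Theorem 8:** For $n\ge4$ and $m=3n-2$, SM, suitably started, takes $\Omega(2^n)$ iterations

(a) on some polytope in John position, for some generic $c$;

(b) on some polytope not required to be in John position, for all but a fraction $p$ of the directions $c$.

**Proof:** *An auxiliary polytope.* We use a hyperbolic form of the reflection constructions in [5, 9]. Let $G_0(u,w)=u+w$, and for $j\ge1$ let

$$G_j(u,w)=\min\{2^ku+2^{-k}w:\ k\text{ odd},\ |k|<2^j\}.$$

These functions are concave and symmetric. For $0\le u\le w$ the minimum is attained at a positive $k$, so $G_j(u,w)=G_{j-1}(\lambda_ju,w/\lambda_j)$, where $\lambda_j=2^{2^{j-1}}$. By symmetry and concavity, $G_j(a,u+w-a)$ is nondecreasing for $0\le a\le\min\{u,w\}$. Hence for all $u,w\ge0$,

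$$G_j(u,w)=\max\{G_{j-1}(\lambda_ja,\ (u+w-a)/\lambda_j):\ 0\le a\le u,\ a\le w\}.$$

Unfold this recursion $d$ times, starting from $(u,1)$ with $0\le u\le1$. We obtain a full-dimensional polytope $P$ of points $z=(u,a_1,\dots,a_d)$, given by $3d+2$ inequalities, and an affine function $h\ge0$ on $P$. The maximum of $h$ for given $u$ is $F(u)=G_d(u,1)$.

The function $F$ is concave and strictly increasing. With $q=2^{d-1}$, it has a kink at $16^{-l}$ for each $l=1,\dots,q-1$. Let $J=[16^{-q},\frac12]$. Every interval $[u,64u]\subseteq J$ has a kink in $[2u,32u]$. So there is $\zeta>0$ such that no affine function stays within $\zeta$ of $F$ on any such interval.

*A sufficient condition.* Suppose $U$ and $V$ are affine functions of $x$ with the following properties.

(A) $V\le F(U)+\zeta$ at every point of $K$ with $U\in J$.

(B) Along some arc of the path of centers, $U$ runs monotonically through $J$ and $V=\tilde F(U)$. Here $\tilde F\ge F-\zeta$ is concave, and is affine between consecutive breakpoints.

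Start SM at the end of the arc with the larger objective value. Consider a center whose value of $U$ is still at least a factor $2^{13}$ from the other end. By concavity, $V\ge\tilde F(U)$ on its tangent and secant rays while $U\in J$. By (A) and the choice of $\zeta$, these rays leave $K$ before $U$ has changed by a factor 64. For the same reason, moving along the arc to the next breakpoint changes $U$ by less than a factor 64.

In each example we verify (A), (B), and the following.

(C) The level passed to the next iteration is that of a point of the arc at which $U$ is within a factor 65 of its value at the center.

Then each iteration changes $U$ by less than a factor $2^{13}$. Since the ends of $J$ have ratio $2^{4q-1}$, SM needs $\Omega(2^d)$ iterations.

*Example (a).* Let $n=d+3$. Put $P$ in John position by an affine map, and regard $u$ and $h$ as affine functions of the new coordinates $z$. Define

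$$K=\{(z,y):\ z\in P,\ \ y\in[0,2]^2,\ \ y_1+y_2\ge\eta u(z)\}.$$

The last row has norm $\omega$, which tends to $\sqrt2$ as $\eta\to0$. For small $\eta$, the unit ball about $(0,1,1)$ lies in $K$. Combining the weights (3) for $P$ and for the square shows that $K$ is in John position.

Put $U_r=(2-\omega)r/\eta$. The minimizers of $y_1+2y_2$ over $K_r$ are the points with

$$y=(r,r),\qquad z\in P_r,\qquad u(z)\le U_r.$$

This set is nonempty, since it contains $z=(1-r)z^0$ for any $z^0\in P$ with $u(z^0)=0$. Let $\tilde F(U_r)$ be the maximum of $h$ over this set. It is a concave function.

As $\eta\to0$, the radii with $U_r\in J$ tend to 0, and $P_r\supseteq(1-r)P$. So $\tilde F\to F$ uniformly on $J$. For small $\eta$ and $U_r\in J$, every maximizer has $u(z)=U_r$. Otherwise it would maximize $h$ over $P_r$, and that maximum tends to $F(1)>F(\frac12)$. Fix such an $\eta$.

The rows of $A$ span finitely many cones, all closed. So if an objective is close enough to a given one, each of its minimizers over any $K_r$ also minimizes the given one. Apply this twice: pass from $y_1+2y_2$ to $y_1+2y_2-\eta'h(z)$ with $\eta'>0$ small, and then to a nearby generic $c$. The point $x(r)$ is now one of the maximizers of $h$ just described. So (A) and (B) hold with $U=u$ and $V=h$.

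As $c$ tends to the objective $y_1+2y_2$, we have $g(x)=y_1+2y_2+o(1)$ on $K$, and $\phi(r)=3r+o(1)$. The radii on the arc are bounded away from 0. On the tangent and secant rays from a center of radius $r$, we have $y_1=y_2=\eta U/(2-\omega)$, so these steps end with $y_1=y_2>r/64$. The steepest descent step keeps $y_2\ge0$, so it ends with $y_1\ge r/2-o(1)$. In all cases $g\ge\phi(r/65)$ at the output point, which is (C).

*Example (b).* Let $n=d+2$, use the original coordinates on $P$, and define

$$K=\{(u,\eta a,y):\ (u,a)\in P,\ \ 0\le y\le\eta^2h(u,a)\}.$$

We omit the scaling of Section 2, which does not affect SM. Let $\eta\to0$ along a sequence. Almost every $c$ is generic for all these polytopes and has nonzero coefficients $c_u$ and $c_y$. Fix such a $c$, and put $U=cx/c_u=u+O(\eta)$ and $V=h$. Then (A) holds for small $\eta$.

The distances from a point to the bottom and top facets are $y$ and $(\eta^2h-y)/\omega$, where $\omega\to1$. Above any fixed interior point of $P$, the other facets are at distance $\Omega(\eta)$. So the concave function

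$$\tilde F(U)=(1+\omega)\,\delta[c_uU]/\eta^2$$

tends to $F$ uniformly on $J$. To obtain (B), it remains to show that the balls on this arc touch both the bottom and the top, since then $V=\tilde F(U)$ at their centers.

By LP duality, there are multipliers $\pi\ge0$ on the touching constraints with $\sum\pi_i=1$ and $\pi A=\mu c$. Thus for all $x$,

$$\sum\pi_is_i(x)=\delta[t]+\mu(cx-t).$$

So $\mu$ is a supergradient of $\delta[t]$. Since $0\le\delta[t]\le O(\eta^2)$ and $J$ is interior to $[0,1]$, we get $\mu=O(\eta^2)$. Evaluating the identity at a point of $K$ above a fixed interior point of $P$ shows that the other facets have total weight $O(\eta)$. The $y$-coordinate of $\pi A=\mu c$ then shows that the bottom and top weights both tend to $\frac12$. This proves (B).

The steepest descent step has length $O(\eta^2)$, because $c_y\ne0$. Since $U$ determines the objective level, (C) follows. As in Theorem 6, one sufficiently small $\eta$ serves all but a fraction $p$ of the directions. $\square$

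**Note:** Theorems 2 and 6 leave a gap of order $\log^2m$ when $m\ge3n$. We do not know whether the expected number of iterations in John position is $O(m)$.

## References

[1] Allamigeon X, Benchimol P, Gaubert S, and Joswig M, Log-Barrier Interior Point Methods Are Not Strongly Polynomial, *SIAM Journal on Applied Algebra and Geometry*, 2(2018), 140-178.

[2] Allamigeon X, Dadush D, Loho G, Natura B, and Végh LA, Interior Point Methods Are Not Worse than Simplex, arXiv:2206.08810 (2022).

[3] Bach E, Black AE, Huiberts S, and Kafer S, Beyond Smoothed Analysis: Analyzing the Simplex Method by the Book, arXiv:2510.21613 (2025).

[4] Ball K, An Elementary Introduction to Modern Convex Geometry, in *Flavors of Geometry*, Cambridge University Press (1997), 1-58.

[5] Ben-Tal A, and Nemirovski A, On Polyhedral Approximations of the Second-Order Cone, *Mathematics of Operations Research*, 26(2001), 193-205.

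[6] Borgwardt KH, *The Simplex Method: A Probabilistic Analysis*, Springer (1987).

[7] Brunsch T, Großwendt A, and Röglin H, Solving Totally Unimodular LPs with the Shadow Vertex Algorithm, arXiv:1412.5381 (2014).

[8] Goldfarb D, On the Complexity of the Simplex Method, in *Advances in Optimization and Numerical Analysis*, Kluwer (1994), 25-38.

[9] Kaibel V, and Pashkovich K, Constructing Extended Formulations from Reflection Relations, *Proceedings of IPCO* (2011), 287-300.

[10] Kelner JA, and Spielman DA, A Randomized Polynomial-Time Simplex Algorithm for Linear Programming, *Proceedings of STOC* (2006), 51-60.

[11] Morin TL, Prabhu N, and Zhang Z, Complexity of the Gravitational Method for Linear Programming, *Journal of Optimization Theory and Applications*, 108(2001), 633-658.

[12] Mulmuley K, Vazirani UV, and Vazirani VV, Matching Is as Easy as Matrix Inversion, *Combinatorica*, 7(1987), 105-113.

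[13] Murty KG, Computational Complexity of Parametric Linear Programming, *Mathematical Programming*, 19(1980), 213-219.

[14] Murty KG, A New Practically Efficient Interior Point Method for LP, *Algorithmic Operations Research*, 1(2006), 3-19.

[15] Murty KG, *Optimization for Decision Making: Linear and Quadratic Models*, Springer (2009).

[16] Murty KG, $O(m)$ Bound on Number of Iterations in Sphere Methods for LP, *Algorithmic Operations Research*, 7(2012), 30-40.

[17] Murty KG, and Oskoorouchi MR, Sphere Methods for LP, *Algorithmic Operations Research*, 5(2010), 21-33.

[18] Rudin W, *Real and Complex Analysis*, 3rd edition, McGraw-Hill (1987).

[19] Spielman DA, and Teng SH, Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time, *Journal of the ACM*, 51(2004), 385-463.

[20] Vavasis SA, and Ye Y, A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix, *Mathematical Programming*, 74(1996), 79-120.
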